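\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\square$\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Rl}{\mathbb{R}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\vol}{\operatorname{vol}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calE}{\mathcal{E}}

\title{Planar Pose Graph Optimization with Nonzero Duality Gap:\\
Optimal Solutions at Small Fixed Noise on Maps with\\
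Absolute Fixes, and Hardness on One Loop}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for solving \emph{pose graph optimization} (PGO) usually require its
Lagrangian duality gap to vanish. We give guarantees that hold when it does not.
We study planar PGO with additive complex Gaussian noise on both translations and rotations.
Our first result concerns graphs of polynomial growth and bounded edge length in which every
pose is within a bounded number of edges of an absolute pose measurement.
Suppose the noise level is below a constant that does not depend on the number $n$ of poses.
Then, with probability tending to one, our algorithm locates the global minimizer to within
$\exp(-\log^2 n)$ and certifies its answer. It uses $n^{1+o(1)}$ arithmetic operations in expectation.
Duality cannot give this result: on square grids of this class the gap is of order $n$,
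with high probability, at every fixed noise level.
The proof combines a multiscale analysis with a bound on the number of near-optimal solutions
of an arbitrary Gaussian least-squares problem.
Our second result is that graphs of bounded treewidth are solved in polynomial time, with high
probability, at any fixed noise level and edge length, without absolute measurements.
Our third result is that this needs randomness: PGO with unit weights is NP-hard on a single loop.
Large two-dimensional maps without absolute measurements remain open.
\end{abstract}

\section{Introduction}

In \emph{pose graph optimization} (PGO) the nodes of a graph carry unknown positions and headings,
and each edge carries a noisy measurement of one pose in the frame of another.
The task is to find the poses that fit the measurements best. The cost is nonconvex, and a local
solver does not tell us whether it has found the global minimum.

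Calafiore, Carlone and Dellaert~\cite{CCD} wrote planar PGO in complex variables and showed
that its Lagrangian dual yields the global minimizer when the penalized pose graph matrix has
the single zero eigenvalue property (SZEP). They also found a loop of five poses on which
the SZEP fails. They left open how to obtain a guaranteed solution in that case, and how much
noise a guarantee can tolerate.

As an example, consider a vehicle that maps a city and now and then obtains an
\emph{absolute fix} of its pose, say from a surveyed marker. Its sensors do not improve as the
map grows, so a guarantee should tolerate a noise level that is independent of the number of poses.
At any fixed Gaussian noise level, however, a large map contains a positive density of small
patches with almost arbitrary measurements. One such patch can destroy the SZEP.
Nor can the patches simply be solved one at a time. When a patch has two nearly tied local minima,
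the choice between them depends on other patches far away.

\medskip\noindent{\bf Related work in robotics.}
SE-Sync~\cite{SESync} made the semidefinite approach scalable, and proved that the gap vanishes
below an instance-dependent noise level. There are related results for distributed
solvers~\cite{Tian}, for the complex formulation~\cite{CPL}, and for general quadratic
programs~\cite{Cifuentes}. Ding \emph{et al.}~\cite{Ding} derive explicit noise conditions under
which the dual certificate is valid. All of these are conditions for zero gap, so none of them
applies to the instances of Proposition~\ref{prop:gap} below.
Sum-of-squares relaxations of planar PGO were proposed in~\cite{Mangelson}.
For rotations alone, the gap is always zero on a single loop~\cite{Eriksson}, while the problem
with arbitrary graphs and weights is NP-hard~\cite{ZhangHuang}.

\medskip\noindent{\bf Related work in other fields.}
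Our noise model is the usual one in phase synchronization, where the relaxation tolerates large
noise on the complete graph~\cite{ZhongBoumal}. That result depends on the growing degree.
The idea that random data isolate the optimum, so that an accurate approximation becomes an exact
solution, is due to Beier and V\"ocking~\cite{BV} for discrete problems.
Decay of influence has been proved for discrete random networks~\cite{GGW}, and for local
solutions of nonlinear programs under uniform second-order conditions~\cite{Shin}.
We have no such uniformity. We use instead the multiscale induction that Fr\"ohlich and
Spencer~\cite{FS} and von Dreifus and Klein~\cite{vDK} developed for random Schr\"odinger
operators. Proposition~\ref{prop:count} plays the role of their Wegner estimate.

\medskip\noindent{\bf Contribution.}
Section~\ref{sec:prelim} sets up the problem, the additive Gaussian noise model, and the class of
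graphs: polynomial growth, bounded edge length, and fixes at a bounded but arbitrary spacing.

Section~\ref{sec:count} bounds the expected number of well-separated near-optimal solutions.
The bound holds for every connected graph and every noise level.
Section~\ref{sec:local} proves that, in our class and at small fixed noise, an optimal solution
depends only weakly on distant parts of the graph, except near rare places.

Section~\ref{sec:algo} contains the main result, Theorem~\ref{thm:main}: in the same setting,
a certified global solution can be computed in almost linear time. To our knowledge this is the first
polynomial-time guarantee of global optimality for PGO at fixed Gaussian noise on sparse graphs
that include large grids. The section also treats bounded treewidth, without fixes
(Theorem~\ref{thm:tw}).

Section~\ref{sec:counter} shows that the duality gap is of order $n$ on grids covered by
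Theorem~\ref{thm:main}, and that the single loop of~\cite{CCD} is NP-hard in the worst case
(Theorem~\ref{thm:hard}).

Theorem~\ref{thm:main} has three limitations. It needs the absolute fixes.
It needs noise in the modulus of the rotation measurements as well as in their angle
(Remark~\ref{rmk:noise}). Finally, it is asymptotic, and its constants are far from practical.

\section{Notation and preliminary concepts}\label{sec:prelim}

\subsection{PGO in the complex domain}

The nodes are $0,1,\dots,n$, and $\calE$ is the set of directed edges. The graph is connected
and has at most one edge between two nodes. A pose is a pair $x_i=(p_i,r_i)\in\Cx^2$ with
$|r_i|=1$. We fix the frame by setting $x_0=(0,1)$, and call $x=(x_1,\dots,x_n)$ a
\emph{configuration}. For measurements $y_{ij}=(\Delta_{ij},R_{ij})$, the cost of~\cite{CCD} is
\begin{equation}\label{eq:cost}
f(x)=\sum_{(i,j)\in\calE}|p_j-p_i-\Delta_{ij}r_i|^2+|r_j-R_{ij}r_i|^2=\|\varphi(x)-y\|^2,
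\end{equation}
where $\varphi_{ij}(x)=(\bar r_i(p_j-p_i),\ \bar r_i r_j)$. Its minimum is $f^\star$, and
$f(x)-f^\star$ is the \emph{excess} of $x$. Composing along a spanning tree recovers $x$
continuously from $\varphi(x)$. Hence $\varphi$ is injective and has a closed image.

Distances between poses are Euclidean distances in $\Cx^2$. Derivatives, segments and boxes refer to
the coordinates $(\Re p_i,\Im p_i,\arg r_i)$. The coordinate distance agrees with the Euclidean one
up to a factor $\pi/2$.

The noise model is
\begin{equation}\label{eq:noise}
y=\varphi(x^\circ)+\sigma g,
\end{equation}
where $x^\circ$ is the true configuration, $\sigma>0$, and $g$ is standard Gaussian in
$\Cx^{2|\calE|}=\Rl^{4|\calE|}$. Minimizing~\eqref{eq:cost} is then exactly maximum likelihood estimation.

\begin{remark}[Rotation noise]\label{rmk:noise}
Under~\eqref{eq:noise}, $R_{ij}$ is a multiple of a rotation. Given $|R_{ij}|$, its angle has a von Mises
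law with concentration $|R_{ij}|/\sigma^2$, and~\eqref{eq:cost} weights the chordal error by $|R_{ij}|$.
The simulations in~\cite{CCD} keep $|R_{ij}|=1$. Our positive results do not cover that variant.
\end{remark}

\subsection{Graphs with absolute fixes}

A \emph{fix} is an edge $(0,a)$. Let $G$ be the graph induced on $\{1,\dots,n\}$.

\begin{assumption}[Map with absolute fixes]\label{ass:map}
All edges at node $0$ are fixes, and for some $\kappa,d,\ell\ge1$:
\begin{enumerate}
\item every ball of radius $L\ge 1$ in $G$ has at most $\kappa L^d$ poses;
\item every pose is within distance $\ell$, in $G$, of a pose that has a fix;
\item $|p^\circ_j-p^\circ_i|\le\kappa$ for every edge of $G$.
\end{enumerate}
\end{assumption}

Under this assumption, $C$ and $c$ denote positive constants depending only on $\kappa,d,\ell$,
and $\poly(L)$ denotes a quantity bounded by $CL^C$.

Grow a breadth-first forest in $G$ from the poses that have a fix. We call its trees \emph{cells}.
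A cell has at most $C$ poses and exactly one fix. Two cells are adjacent if an edge joins them.
A set $U$ of cells defines an \emph{instance}. The edges \emph{inside} $U$ are its fixes and the
edges between its poses, and $f_U$ is the part of~\eqref{eq:cost} on those edges.
In a given instance, $B(s,L)$ is the ball of cells of radius $L$ around the cell $s$. It has at most
$CL^d$ cells. The cells at distance exactly $k$ from $s$ form \emph{layer} $k$.

Let $c_i=\Delta_{0a}$, where $(0,a)$ is the fix of the cell that contains $i$.
A configuration has \emph{size} at most $M\ge1$ if all $|p_i-c_i|\le M$.
The data have \emph{size} at most $M$ if $|R_{ij}|\le M$ on all edges, and
$|\Delta_{ij}|,|c_j-c_i|\le M$ on the edges of $G$.
Both notions are also used on subsets of cells. Under~\eqref{eq:noise} the data have size at most
$C(1+\sigma\max_e|g_e|)$.

\begin{lemma}[Elementary bounds]\label{lem:basic}
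Let Assumption~\ref{ass:map} hold, and let the data on the edges involved have size at most $M$.
\begin{enumerate}
\item[(a)] If $x'$ has size at most $M$, then for every $x$, every cell $s$ and every edge $(i,j)$,
\begin{align*}
|x_s-x'_s|^2&\le CM^2\sum_{e\text{ inside }s}|\varphi_e(x)-\varphi_e(x')|^2,\\
|\varphi_{ij}(x)-\varphi_{ij}(x')|&\le CM\,(|x_i-x_i'|+|x_j-x_j'|).
\end{align*}
\item[(b)] At configurations of size at most $2M$, the first three derivatives of each term
of~\eqref{eq:cost} are at most $CM^2$.
\item[(c)] Let the positions in a set $S$ of cells be optimal given all other variables, and let $x$ have
size at most $M'$ on the cells adjacent to $S$. Then $|p_i-c_i|\le CM+Ce^{-ct}M'$ in the cells at
distance at least $t\ge1$ from the complement of $S$. In particular, a minimizer of an instance has
size at most $CM$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:basic}.

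\section{Near-optimal solutions}\label{sec:count}

By~\eqref{eq:cost}, PGO asks for the point of a closed set that is nearest to $y$.
The next proposition uses nothing else. For a closed set $\calM\subset\Rl^m$, put
\[
\calM_\delta(y)=\{v\in\calM:\ \|v-y\|^2\le\dist(y,\calM)^2+\delta^2\}.
\]

\begin{proposition}[Counting near-optimal points]\label{prop:count}
Let $y=y^\circ+\sigma g$, with $y^\circ\in\calM$ and $g$ standard Gaussian. Let $N$ be the largest number
of points of $\calM_\delta(y)$ whose mutual distances exceed $D\delta$. For all $\sigma,\delta,D>0$,
\[
\E N\le\exp(4mD^{-2/3}).
\]
\end{proposition}

\begin{proof}
After translating and scaling, $y^\circ=0$ and $\sigma=1$. The function
\[
h(y)=\sup_{v\in\calM}\big(\langle y,v\rangle-\tfrac12\|v\|^2\big)
=\tfrac12\big(\|y\|^2-\dist(y,\calM)^2\big)
\]
is convex, and $0\le h(y)\le\|y\|^2/2$. A subgradient $v'$ at $y$ therefore satisfies
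$\langle v',z\rangle\le\|y+z\|^2/2$ for all $z$, which gives $\|v'\|\le2\|y\|$.

Set $t=D^{-2/3}$ and let $P$ be the proximal map of $th$. It is defined on all of $\Rl^m$, it is
$1$-Lipschitz, and $w=Pw+tv'$ for a subgradient $v'$ at $Pw$~\cite{Moreau}. Hence
\begin{equation}\label{eq:prox}
\|w\|\le(1+2t)\|Pw\|.
\end{equation}
Take $v\in\calM_\delta(y)$, and let $w=y+tv$ and $y'=Pw$. Then
\[
h(y')\ge h(y)-\tfrac12\delta^2+\langle v,y'-y\rangle,\qquad
h(y)\ge h(y')+\langle v',y-y'\rangle .
\]
Add these and use $t(v-v')=y'-y$. The result is $\|Pw-y\|\le\rho:=\delta\sqrt t$.

The $N$ separated points thus give $N$ disjoint balls, of radius $b=tDδ/2$ around the points $w$,
that $P$ maps into the ball of radius $b+\rho$ around $y$. Let $\omega_m$ be the volume of the unit ball.
Then $N\omega_mb^m\le\vol\{w:\|Pw-y\|\le b+\rho\}$.
The function $\psi(a)=\Prob(\|y-a\|\le b+\rho)$ is radial and nonincreasing, and its integral is
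$\omega_m(b+\rho)^m$. Taking expectations and using~\eqref{eq:prox},
\[
\omega_mb^m\,\E N\le\int\psi(Pw)\,dw\le\int\psi\Big(\frac{w}{1+2t}\Big)dw=(1+2t)^m\omega_m(b+\rho)^m .
\]
Since $\rho/b=2t$, we obtain $\E N\le(1+2t)^{2m}$.
\end{proof}

\begin{corollary}[Isolation and uniqueness]\label{cor:iso}
In the same setting,
$\Prob(\operatorname{diam}\calM_\delta(y)>D\delta)\le 8mD^{-2/3}$.
Under~\eqref{eq:noise}, PGO on any connected graph almost surely has a unique minimizer.
\end{corollary}

\begin{proof}
Since $N\ge1$, we have $\Prob(N\ge2)\le\E N-1$. Now use $e^a-1\le2a$ for $0\le a\le1$; for larger
$a=4mD^{-2/3}$ the bound is trivial. For uniqueness take $\delta=D^{-2}$ and let $D\to\infty$.
\end{proof}

Isolation at one small scale also controls the Hessian.

\begin{lemma}[Isolation implies curvature]\label{lem:hess}
Let $z$ minimize $f$, and let the third derivative of $f$ have norm at most $\Gamma\ge1$ within distance one
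of $z$. Suppose every configuration of excess at most $\delta^2$ is within coordinate distance $A\delta$ of $z$,
where $A\ge1$ and $\Gamma A^3\delta\le1/20$. Then $\nabla^2f(z)\succeq I/(3A^2)$, and Newton's method
converges quadratically to $z$ from every point within distance $A\delta$.
\end{lemma}

\begin{proof}
Move a distance $2A\delta$ along an eigenvector with eigenvalue $\mu$. Taylor's formula gives
$\delta^2<2\mu A^2\delta^2+\frac43\Gamma A^3\delta^3$, so $\mu\ge1/(3A^2)$.
Within distance $A\delta$ the Hessian is then at least $I/(4A^2)$. A Newton step maps an error
$e\le A\delta$ to at most $2\Gamma A^2e^2\le e/10$.
\end{proof}

\section{Locality of optimal solutions}\label{sec:local}

Assumption~\ref{ass:map} is in force in this section, and balls are taken in an arbitrary instance.

\subsection{Stable cells}

\begin{definition}[Stable cell]\label{def:stable}
A \emph{local solution} at $(s,L)$ is a configuration on $B(s,L+1)$, of size at most $L$, that globally
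minimizes the cost over $B(s,L)$ when layer $L+1$ is held fixed. The cell $s$ is \emph{$L$-stable} if any two
local solutions at $(s,L)$ satisfy
\[
|x_s-x'_s|\le\tfrac12\max_{t\in B(s,L+1)}|x_t-x'_t| .
\]
\end{definition}

The two solutions may differ on the outer layer. Stability depends only on the measurements inside
$B(s,L+1)$, so it is independent for cells more than $2L+2$ apart.

The definition can be iterated. Suppose every $t\in B(s,k(L+1))$ is $L$-stable, and $x,x'$ are local solutions
at every such $(t,L)$. Then
\begin{equation}\label{eq:iterate}
|x_s-x_s'|\le2^{-k}\max_{t\in B(s,k(L+1))}|x_t-x'_t| .
\end{equation}
To carry this information across unstable cells we use the following lemma.

\begin{lemma}[Pasting]\label{lem:paste}
Let $z$ minimize $f_U$, let $S\subset U$, and let $x$ minimize the cost over $S$ given its values on the
adjacent cells. Suppose $x$, $z$ and the data have size at most $M$, and $|x_i-z_i|\le\eta$ at both ends
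of every edge between $S$ and $U\setminus S$. Then the configuration equal to $x$ on $S$ and to $z$
elsewhere has excess at most $CM^2|U|\eta$ for $f_U$.
\end{lemma}

\begin{proof}
Let $J(a,b)$ be the cost of the crossing edges, with $a$ on $S$ and $b$ outside.
Optimality of $x$ gives $f_S(x)+J(x,x)\le f_S(z)+J(z,x)$. So the excess is at most
$J(z,x)-J(x,x)+J(x,z)-J(z,z)$. Apply Lemma~\ref{lem:basic}(b).
\end{proof}

\subsection{Multiscale analysis}

\begin{proposition}[Unstable cells are rare]\label{prop:msa}
Let $q=40d^3$. There are $L_*$ and $\sigma_0\in(0,1]$, depending only on $\kappa,d,\ell$, such that for
$\sigma\le\sigma_0$, every instance, every cell $s$ and every integer $L\ge L_*$,
\[
\Prob(s\text{ is not $L$-stable})\le L^{-q}.
\]
\end{proposition}

\begin{proof}
Appendix~\ref{app:base} shows that for every large $L_*$ there is a $\sigma_0$ for which the claim holds when
$L_*\le L\le L_*^2$. We prove the induction step, which holds for all $\sigma\le1$ once $L_*$ is large.
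Let $L>L_*^2$, and put
\[
L'=\lfloor L^{2/3}\rfloor,\qquad \delta=\exp(-L^{1/4}),\qquad D=L^{2(q+d)},\qquad U=B(s,L+1).
\]
Consider three events.
\begin{enumerate}
\item[(E1)] The data inside $U$ have size at most $L^{1/3}$.
\item[(E2)] No two $L'$-unstable cells of $B(s,L/2)$ are more than $2L'+2$ apart.
\item[(E3)] The configurations of excess at most $\delta^2$ for $f_U$ have an image under $\varphi$ of
diameter at most $D\delta$.
\end{enumerate}
By Gaussian tails, (E1) fails with probability at most $CL^de^{-cL^{2/3}}$.
By induction and independence, (E2) fails with probability at most $CL^{2d-4q/3}$.
By Corollary~\ref{cor:iso}, (E3) fails with probability at most $CL^{d-4(q+d)/3}$.
The sum is at most $L^{-q}$. It remains to show that the three events imply stability.

Let $x,x'$ be local solutions at $(s,L)$, and let $z$ minimize $f_U$. By Lemma~\ref{lem:basic}(c), $z$ is
also a local solution, and all three have size at most $CL^{1/3}\le L'$ on $B(s,3L/4)$.
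They are therefore local solutions at $(t,L')$ for every $t\in B(s,L/2)$.

By (E2) we can choose $k\in\{\lfloor L/8\rfloor,\lfloor3L/8\rfloor\}$ so that every cell $t$ with
$|\dist(s,t)-k|\le L/10$ is $L'$-stable. Then~\eqref{eq:iterate} gives
\begin{equation}\label{eq:moat}
\max_{\text{layers }k,\,k+1}|x_t-x'_t|\le\eta\max_{t\in U}|x_t-x_t'|,\qquad \eta=\exp(-cL^{1/3}).
\end{equation}
The same holds for the pairs $(x,z)$ and $(x',z)$. The maxima on the right are at most $CL$.

Let $S=B(s,k)$. Since $\poly(L)\,\eta\le\delta^2$, Lemma~\ref{lem:paste} extends the restrictions of $x$ and
$x'$ to $S$ to configurations of excess at most $\delta^2$. By (E3) and Lemma~\ref{lem:basic}(a), all such
configurations lie within $A\delta$ of $z$, where $A=CLD$. So $x$ and $x'$ are within $\poly(L)\,\delta$ of $z$
on $B(s,k+1)$. Moreover, Lemma~\ref{lem:hess} gives $\nabla^2f_U(z)\succeq I/(3A^2)$.

Let $v$ be the coordinate difference of $x$ and $x'$ on $B(s,k+1)$, and let $H$ be the Hessian averaged along
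the segment between them. By Lemma~\ref{lem:basic}(b), its block on $S$ is at least $I/(4A^2)$, and its norm is
$\poly(L)$. Both $x$ and $x'$ are stationary on $S$, so $Hv$ vanishes on $S$. Therefore
\[
\|v\|_S\le\poly(L)\,\|v\|_{\text{layer }k+1}.
\]
By~\eqref{eq:moat}, the right side is at most $\frac12\max_{t\in U}|x_t-x'_t|$.
\end{proof}

\section{Algorithms}\label{sec:algo}

We count arithmetic operations and comparisons on real numbers.

\begin{theorem}[Guaranteed optimal solution at fixed noise]\label{thm:main}
For all $\kappa,d,\ell$ there are $\sigma_0>0$ and a randomized algorithm with the following properties under
Assumption~\ref{ass:map}. The algorithm returns either a configuration $\hat x$ or {\tt unknown}.
\begin{enumerate}
\item[(i)] Whatever the measurements, if it returns $\hat x$, then every global minimizer $x^\star$
of~\eqref{eq:cost} satisfies $\max_i|\hat x_i-x_i^\star|\le\exp(-\log^2n)$.
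\item[(ii)] Under~\eqref{eq:noise}, its expected number of operations is $n^{1+o(1)}$.
\item[(iii)] Under~\eqref{eq:noise} with $\sigma\le\sigma_0$, with probability at least $1-n^{-1+o(1)}$,
it returns $\hat x$ and Newton's method converges quadratically from $\hat x$ to the unique global minimizer.
\end{enumerate}
\end{theorem}

The algorithm solves, for each cell, an instance of polylogarithmic size around it. Exhaustive search on such an
instance would take more than polynomial time. Section~\ref{sec:resolved} therefore confines most cells to tiny
boxes, and Section~\ref{sec:search} searches over the rest.

We assume that $n$ exceeds a constant; otherwise the algorithm returns {\tt unknown}. Put
\[
\lambda=\lceil\log n\rceil,\qquad L=\lfloor\lambda^{1/(8d^2)}\rfloor .
\]
The algorithm first checks that the data have size at most $\lambda$. Minimizers of all instances then have size
at most $C\lambda$. Now fix a cell $s$ and let $U=B(s,\lambda^4)$. From here on, balls are taken in $U$, and
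excess refers to $f_U$.

\subsection{Step 1: cells determined by their neighborhood}\label{sec:resolved}

Call $t\in U$ \emph{good} if it is $L$-stable and the data inside $B(t,2L)$ have size at most $\sqrt L$.
Otherwise call it \emph{bad}. Call $t$ \emph{resolved} if all cells of $B(t,L^2)$ are good.

Let $t$ be good, and let $x$ have size at most $C\lambda$ and be optimal on $B(t,2L-1)$.
By Lemma~\ref{lem:basic}(c), its size on $B(t,L+1)$ is at most $C\sqrt L+Ce^{-cL}\lambda\le L$.
So $x$ is a local solution at $(t,L)$.

For resolved $t$, compute a minimizer of the instance $B(t,2L^2)$ to accuracy $2^{-L}$. Let $Q_t$ be the box of
half-width $2^{-L/2}$ around its value at $t$. By~\eqref{eq:iterate} with $k=L-1$, this box contains the value
at $t$ of every configuration of size at most $C\lambda$ that is optimal on $B(t,2L^2)$.
For unresolved $t$, let $Q_t$ allow all angles, and all positions in a square of half-width $C\lambda$ around $c_i$.
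The box $Q=\prod_tQ_t$ contains every minimizer of $f_U$.

These computations are affordable. By Renegar's theorem~\cite{Renegar}, a sentence over the reals with two
quantifier blocks of $O(k)$ variables each, and $O(k)$ polynomials of bounded degree, can be decided in
$\exp(O(k^2\log k))$ operations. Instability is such a sentence. So is the existence of a minimizer with
coordinates in given intervals, which locates one by bisection. Here $k\le CL^{2d}\le C\lambda^{1/4}$, so the cost
is $n^{o(1)}$.

Next, select greedily a maximal family of bad cells at mutual distances greater than $4L$. Check that it has fewer
than $\lambda$ members. The bad cells then lie in $\lambda$ balls of radius $4L$, so
\begin{equation}\label{eq:unresolved}
\#\{\text{unresolved cells}\}\le C\lambda L^{2d}\le\lambda^{1+1/(2d)} .
\end{equation}

\begin{lemma}[Reduction to $U$]\label{lem:reduce}
Suppose the checks succeed. For every global minimizer $x^\star$ of~\eqref{eq:cost} there is a point of $Q$ that
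equals $x^\star$ on the cell $s$ and has excess at most $\exp(-\lambda^{9/4})$.
\end{lemma}

\begin{proof}
The distances from $s$ to the bad cells lie in $\lambda$ intervals of length $8L$. So for some $k\le\lambda^4/4$,
every cell $t$ with $|\dist(s,t)-k|\le\lambda^3/100$ is good. Around cells of $B(s,\lambda^4/2)$, balls of radius
$2L^2+1$ are the same in $U$ as in the whole graph. Hence $x^\star_t\in Q_t$ for those cells.
Let $z$ minimize $f_U$. By~\eqref{eq:iterate}, $x^\star$ and $z$ differ on layers $k$ and $k+1$ by at most
$C\lambda\,2^{-c\lambda^3/L}\le\exp(-\lambda^{5/2})$. Apply Lemma~\ref{lem:paste} with $S=B(s,k)$.
\end{proof}

\subsection{Step 2: search over the remaining cells}\label{sec:search}

Let $\Lambda$ be a fixed power of $\lambda$ that bounds the following quantities: the number of coordinates and of real
measurements in $U$; the Lipschitz constant of $\varphi^{-1}$ on $\varphi(Q)$; and the first three derivatives of
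$f_U$ within distance one of $Q$. It exists by Lemma~\ref{lem:basic}. Set
\[
\delta_j=2^{-j}\Lambda^{-32},\qquad h_j=A\delta_j,\qquad
X_j=\{x\in Q:\ x\text{ has excess at most }9\delta_j^2\}.
\]
Here $A\in[\Lambda^5,2\Lambda^5]$ is chosen so that $h_0$ divides $2\pi$. The index $j$ runs up to the first $J$ with
$\delta_J\le\exp(-2\lambda^2)$.

Take nested coordinate grids of meshes $h_j$, with one common uniformly random shift. Let $K_j$ be the number of
half-open boxes of grid $j$ that meet $X_j$. Put $K_j=0$ if a check has failed.

\begin{lemma}[Few boxes matter]\label{lem:boxes}
Under~\eqref{eq:noise}, $\E K_j\le C$ for every $j$.
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:count} to $U$, with $\delta=3\delta_j$ and $D=\Lambda^2$. It gives $\E N\le C$.
A maximal separated subset of $\varphi(X_j)$ has at most $N$ points. So $X_j$ is covered by $N$ balls of radius
$3\Lambda^3\delta_j$, chosen independently of the shift. Averaged over the shift, each ball meets at most
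$(1+6\Lambda^{-2})^\Lambda\le C$ boxes.
\end{proof}

\begin{lemma}[Minimizing over a box]\label{lem:oracle}
Suppose the checks succeed, and let $Q'\subset Q$ be a box. If $j\ge1$, assume that $Q'$ lies in a box of grid $j-1$
that meets $X_{j-1}$. Then a number $F_j(Q')$ within $\delta_j^2$ of $\inf_{Q'}f_U$ can be computed in $n^{o(1)}$
operations.
\end{lemma}

\begin{proof}
\emph{Case $j=0$.} Fix the resolved cells anywhere in $Q'$. Restrict each unresolved cell to a net of mesh
$\delta_0^2\Lambda^{-3}$, which has $\poly(\lambda)$ points. This changes the infimum by less than $\delta_0^2/2$.

Let $k$ be the number of unresolved cells, and let $\rho=\lceil k^{1/(d+1)}\rceil$. We split the graph they induce by
ball growing~\cite{Awerbuch}. Around any vertex there is a radius below $\rho$ at which the ball grows by a factor of
at most $k^{1/\rho}$. Set that ball aside, move its next layer to a separator, and repeat on the remaining graph.
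The separator and each ball have $O(k^{d/(d+1)}\log 2k)$ cells, and no edge joins two balls.
Enumerate the values on the separator, and for each of them search every ball separately.
By~\eqref{eq:unresolved} this costs $\exp(O(\lambda^{1-1/(2d+2)}\log^2\lambda))=n^{o(1)}$.

\emph{Case $j\ge1$.} Write $\delta=\delta_j$. The enclosing grid box has diameter at most $\Lambda^6\delta$ and contains
a point $\bar x$ of excess at most $36\delta^2$. For a unit vector $v$ and $t=\delta^{2/3}$,
\[
f_U(\bar x+tv)+f_U(\bar x-tv)-2f_U(\bar x)\ge-72\delta^2 .
\]
Hence $\nabla^2f_U(\bar x)\succeq-C\Lambda\delta^{2/3}I$. At the center $b$ of $Q'$ the Hessian is therefore at least
$-\Lambda^8\delta^{2/3}I$. So the quadratic Taylor polynomial at $b$, plus $\Lambda^8\delta^{2/3}\|x-b\|^2$, is convex.
On $Q'$ it differs from $f_U$ by at most $\Lambda^{20}\delta^{8/3}+\Lambda^{19}\delta^3\le\delta^2/2$.
Projected gradient descent minimizes it over $Q'$ to within $\delta^2/4$ in $\poly(\Lambda)$ steps.

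In both cases it suffices to evaluate sines and cosines to accuracy $\exp(-\lambda^3)$.
\end{proof}

The search maintains a list of disjoint boxes, initially $\{Q\}$. At stage $j=0,\dots,J$, let $F_j^{\min}$ be the least
value of $F_j$ on the current list. Cut the boxes along grid $j$, one coordinate at a time. After each coordinate,
discard every piece $Q'$ with
\begin{equation}\label{eq:discard}
F_j(Q')>F_j^{\min}+3\delta_j^2 .
\end{equation}

\begin{lemma}[Correctness and cost of the search]\label{lem:search}
No point of $Q$ with excess at most $\delta_J^2$ is discarded. Every piece kept at stage $j$ meets $X_j$.
The search takes $n^{o(1)}(1+\sum_jK_j)$ operations.
\end{lemma}

\begin{proof}
We use induction on $j$. The pieces kept at stage $j-1$ satisfy the hypothesis of Lemma~\ref{lem:oracle}.
One of them contains a minimizer, so $|F_j^{\min}-\min f_U|\le\delta_j^2$.
A piece that contains a point of excess at most $\delta_j^2$ has
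$F_j\le\min f_U+2\delta_j^2\le F_j^{\min}+3\delta_j^2$, and is kept.
A piece that is kept has infimum at most $\min f_U+5\delta_j^2$, and so meets $X_j$.

The grids are nested, so a box of grid $j$ meets at most one piece. Hence at most $K_j$ pieces survive each
cut. A cut splits a piece into $\poly(\lambda)$ parts, and there are $\poly(\lambda)$ cuts in total.
\end{proof}

\subsection{Pseudocode and proof of Theorem~\ref{thm:main}}

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
{\bf Algorithm 1.} A failed check stops the algorithm and returns {\tt unknown}.
\begin{enumerate}
\item Form the cells. Check that the data have size at most $\lambda$.
\item For each cell $s$, with $U=B(s,\lambda^4)$:
\begin{enumerate}
\item find the bad cells, and check that the greedy family has fewer than $\lambda$ members;
\item build the box $Q$;
\item run the search~\eqref{eq:discard} for $j=0,\dots,J$;
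\item check that the values of $x_s$ in the surviving boxes have diameter at most $\exp(-\lambda^2)$,
and let $\hat x_s$ be one of them.
\end{enumerate}
\item Return $\hat x$.
\end{enumerate}
\end{minipage}}
\end{center}

\noindent{\bf Proof of Theorem~\ref{thm:main}.}
(i) The point given by Lemma~\ref{lem:reduce} has excess below $\delta_J^2$. It survives by Lemma~\ref{lem:search}.
The last check then gives $|\hat x_s-x^\star_s|\le\exp(-\lambda^2)$. No property of the noise has been used.

(ii) There are at most $n$ cells, and $J=O(\lambda^2)$. Apply Lemmas~\ref{lem:boxes} and~\ref{lem:search}.

(iii) Take $\sigma_0$ from Proposition~\ref{prop:msa}. The first check fails with probability at most
$Cne^{-c\lambda^2}$.

Apply Proposition~\ref{prop:msa} to the instance $U$. A cell is bad with probability at most
$L^{-q}+CL^de^{-cL}\le C\lambda^{-5d}$. These events are independent for cells more than $4L$ apart, and
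$|U|\le C\lambda^{4d}$. So check 2(a) fails with probability at most $(C/\lambda)^\lambda\le n^{-3}$.

By Corollary~\ref{cor:iso} with $D=n^3$, the set $X_J$ has diameter at most $3\Lambda n^3\delta_J$, except with
probability $8\Lambda n^{-2}$. Every surviving box meets $X_J$ and has diameter at most $\Lambda^6\delta_J$.
So check 2(d) succeeds. A union bound over the cells shows that $\hat x$ is returned with the stated probability.

Finally, apply Corollary~\ref{cor:iso} to the whole graph, with $D=n^3$ and $\delta=n^{-20}$. Except with probability
$O(1/n)$, Lemma~\ref{lem:hess} applies with $A=n^4$ and $\Gamma=n$. By (i), $\hat x$ is within $A\delta$ of
$x^\star$.\hfill$\square$

\subsection{Graphs of bounded treewidth}

For thin graphs, such as a single loop or a trajectory with a bounded number of loop closures, neither fixes nor small
noise are needed. Discretization is known to approximate such problems~\cite{BM}. Section~\ref{sec:count} shows that
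it identifies the minimizer.

\begin{theorem}[Bounded treewidth at any noise level]\label{thm:tw}
Consider a connected pose graph with a given tree decomposition of width $w$. Assume~\eqref{eq:noise}, and let $T\ge2$
bound $\sigma$ and all true edge lengths. For $\beta\in(0,1)$, one can compute in $(nT/\beta)^{O(w)}$ operations a
configuration from which, with probability at least $1-\beta$, Newton's method converges quadratically to the unique
global minimizer.
\end{theorem}

\begin{proof}
Here ``polynomial'' refers to $nT/\beta$. With probability at least $1-\beta/2$ the noise has polynomial norm, and then
$f^\star\le f(x^\circ)$ is polynomial. Composing along a spanning tree, configurations of excess at most one have
polynomially bounded positions. Near them, the derivatives of $f$ and the Lipschitz constant of $\varphi^{-1}$ are
polynomially bounded. Choose a polynomial $D$ so that Corollary~\ref{cor:iso} fails with probability at most $\beta/2$.
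Then Lemma~\ref{lem:hess} applies with polynomial $A$, $\Gamma$ and $1/\delta$.

Restrict each pose to a net of polynomial size, fine enough to raise the minimum by at most $\delta^2$.
Dynamic programming on the decomposition solves the discrete problem. Its solution has excess at most $\delta^2$, so it
lies within $A\delta$ of the minimizer.
\end{proof}

\section{Counterexamples and Discussion}\label{sec:counter}

\paragraph{The duality gap is large at fixed noise.}
Let $d^\star$ be the value of the Lagrangian dual of~\cite{CCD}.

\begin{proposition}[Gap of order $n$]\label{prop:gap}
Let $G$ be a square grid, let Assumption~\ref{ass:map} hold, and fix any $\sigma>0$ in~\eqref{eq:noise}.
There is $c_\sigma>0$ such that $f^\star-d^\star\ge c_\sigma n$ with probability tending to one as $n\to\infty$.
\end{proposition}

The proof is in Appendix~\ref{app:gap}. Since $d^\star\ge0$ and $f^\star\le\sigma^2\|g\|^2$, the order $n$ is exact.
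On these instances the SZEP fails. For $\sigma\le\sigma_0$, Algorithm~1 still solves them.

\paragraph{Chain graphs are hard in the worst case.}
The five-pose example of~\cite{CCD} shows that duality can fail on one loop. The next theorem shows that every
polynomial-time method must fail on some loop, unless $\mathrm{P}=\mathrm{NP}$. It uses the original formulation
of~\cite{CCD}, with unit weights and proper rotations.

\begin{theorem}[Hardness on one loop]\label{thm:hard}
Given rational measurements with $|R_{ij}|=1$ on a single directed cycle, and a rational number $\tau$, it is NP-hard to
decide whether $f^\star\le\tau$.
\end{theorem}

The proof is in Appendix~\ref{app:hard}. The reduction uses numbers with polynomially many bits, so the hardness is of
the weak kind. This is consistent with Theorem~\ref{thm:tw}.

\paragraph{Maps without fixes.}
Proposition~\ref{prop:count} does not use the fixes, but the start of the multiscale induction does.
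Without them, a strain imposed on the boundary of a large window reaches its center undamped, and the contraction of
Definition~\ref{def:stable} is not available. We do not know whether large grids without fixes can be solved in
polynomial time at fixed noise.

\section{Conclusion}

A zero duality gap is not necessary for solving PGO efficiently with a guarantee.
On maps of polynomial growth with bounded edges and absolute fixes at bounded spacing, and under additive Gaussian noise
below a size-independent level, the global minimizer can be found and certified in almost linear time.
This holds even when the gap is proportional to the number of poses.
On a single loop, PGO is NP-hard for adversarial data and tractable under additive Gaussian noise.
The main open problem is to remove the fixes from Theorem~\ref{thm:main}.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:basic}: Elementary Bounds}\label{app:basic}

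(a) At the root of a cell, $\varphi_{0a}(x)=x_a$. On an edge of $G$, write $\varphi_{ij}=(\varphi^p,\varphi^r)$. Then
$r_j=r_i\varphi^r$ and $p_j-p_i=r_i\varphi^p$. Moreover $|\varphi^p(x')|\le3M$. So along a tree edge, in either
direction, the heading error grows by at most the error in $\varphi^r$. The position error grows by at most the error
in $\varphi^p$ plus $3M|r_i-r_i'|$. The depth is at most $\ell$, which proves the first inequality. The second follows from
\[
\varphi^p(x)-\varphi^p(x')=\bar r_i\big((p_j-p_i)-(p'_j-p'_i)\big)+(\bar r_i-\bar r_i')(p'_j-p'_i),
\]
and the analogous identity for $\varphi^r$. The last term vanishes for a fix.

(b) Put $u_i=p_i-c_i$. The translation residual is $u_a$ on a fix, and $u_j-u_i+(c_j-c_i)-\Delta_{ij}r_i$ on an edge
of $G$. All residuals and their first three derivatives are $O(M)$.

(c) Put $u_0=0$. Stationarity in $p_i$ says that $u_i$ differs from the average of $u$ over its neighbors by at most
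\[
b_i=\max\{|\Delta_{jk}|+|c_k-c_j|:\ (j,k)\text{ an edge of $G$ at }i\}\le2M,
\]
with $b_i=0$ if there is no such edge. Run simple random walk $(Z_k)$ from $i$, up to the time $\theta$ at which it hits
node $0$ or leaves $S$. From any pose it stops within $\ell+1$ steps with probability at least $c$. Hence
$\Prob(\theta\ge t)\le Ce^{-ct}$. Optional stopping gives
\begin{equation}\label{eq:walk}
|u_i|\le\E\sum_{k<\theta}b_{Z_k}+\E|u_{Z_\theta}|\le CM+Ce^{-ct}M' .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:msa}: The Initial Scales}\label{app:base}

Let $\nu$ be the squared norm of the noise inside $B(s,L+1)$. We show that there is a constant $\nu_0\in(0,1]$ such that,
for all large $L$, the condition $\nu\le\nu_0$ implies that $s$ is $L$-stable. This suffices. Given $L_*$, we choose
$\sigma_0$ so that $\Prob(\nu>\nu_0)\le L_*^{-2q}$ for all $L\le L_*^2$.

When $\nu\le1$, the data and $x^\circ$ have size at most $C$. Let $x$ be a local solution, and put
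\[
e(k)=\sum_{e\text{ inside }B(s,k)}|\varphi_e(x)-\varphi_e(x^\circ)|^2 .
\]
For $k\le L$, replacing $x$ by $x^\circ$ on $B(s,k)$ cannot lower the cost. Using both inequalities of
Lemma~\ref{lem:basic}(a) with $x'=x^\circ$,
\[
\tfrac12e(k)-\nu\le2\nu+C\sum_{t\in\text{layer }k+1}|x_t-x_t^\circ|^2\le2\nu+C\big(e(k+1)-e(k)\big).
\]
As in the hole-filling argument of~\cite{Widman}, this gives $e(k)\le\vartheta\,e(k+1)+C\nu$ for a constant $\vartheta<1$.
Also $e(L+1)\le CL^{d+2}$. Therefore
\[
|x_t-x^\circ_t|^2\le Ce^{-cL}+C\nu\qquad\text{for }t\in B(s,L/2+1).
\]

At $x^\circ$, with noiseless data, the Hessian is $2(D\varphi)^\top D\varphi$. By Lemma~\ref{lem:basic}(a), its block on any
set of cells is at least $cI$. The Hessian has boundedly many nonzero entries in each row, and they depend in a Lipschitz
way on the configuration and the data. So for small $\nu_0$ and large $L$, its block on $B(s,L/2)$ stays above $cI/2$ along
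the segment between any two local solutions $x,x'$.

Let $v$ be their coordinate difference, and $H$ the averaged Hessian. Then $Hv$ vanishes on $B(s,L/2)$, and the entries of
$H$ in those rows are bounded. For $k\le L/2$ it follows that $\|v\|_{B(s,k)}\le C\|v\|_{\text{layer }k+1}$. Hence
$\|v\|^2_{B(s,k)}\le\vartheta'\|v\|^2_{B(s,k+1)}$ for a constant $\vartheta'<1$. Iterating,
\[
|x_s-x_s'|\le Ce^{-cL}L^{d/2}\max_t|x_t-x'_t|\le\tfrac12\max_t|x_t-x_t'| .
\]

\subsection{Proof of Proposition~\ref{prop:gap}: Gap of Order $n$}\label{app:gap}

By weak duality for the semidefinite relaxation in~\cite{CCD}, $d^\star$ is at most the value of~\eqref{eq:cost} at any
vectors $p_i,r_i\in\Cx^2$ with $\|r_i\|=1$ and $p_0=0$. We embed a minimizer $x^\star$ in the first coordinate of $\Cx^2$,
and lower its cost on many $3\times3$ blocks of the grid.

\emph{A frustrated block.} We use a standard rank-two extreme correlation matrix; see~\cite{GPW}. Let
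\[
v_1=(1,0),\quad v_2=(0,1),\quad v_3=(1,1)/\sqrt2,\quad v_4=(1,\im)/\sqrt2 .
\]
Let $\Pi$ be the orthogonal projector of $\Cx^4$ whose kernel is $\{(a,b,\frac{a+b}{\sqrt2},\frac{a+\im b}{\sqrt2})\}$.
Then $\sum_{k,l}\Pi_{kl}v_k^*v_l=0$. A vector of the kernel with unimodular entries would have $|a|=|b|=1$ and
$\Re\bar ab=\Im\bar ab=0$, which is impossible. So $z^*\Pi z\ge\gamma>0$ for every $z$ with unimodular entries.

Divide a block into four connected, pairwise adjacent sets $S_1,\dots,S_4$. One is the center, and the others are three
arcs of the surrounding ring, each containing a neighbor of the center. Let $K$ be large. Put $R=K^2$ on the edges within
each set. For each pair of sets choose one edge, say from $S_l$ to $S_k$, and put $R=-K\Pi_{kl}$ on it. Put $R=0$ on the
other edges of the block.

Compare scalar headings with the assignment $r_i=v_k$ for $i\in S_k$. Let $\epsilon$ be the largest difference of the scalar
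headings across an edge within a set. Their rotation cost is larger by at least
$K^2\epsilon^2+\gamma K-CK\epsilon\ge\gamma K-C$. This remains true, with a larger $C$, if each $R$ is changed by at most one.
Call a block \emph{frustrated} if its rotation measurements are within one of these values, and $|R|\le2$ on all other
edges that meet it.

\emph{The other terms.} Take $cn$ blocks such that no edge meets two of them. Changing $r_i$ raises the translation term of
an edge $(i,j)$ of $G$ by at most $4|\Delta_{ij}||p_j^\star-p_i^\star|$. By the first inequality in~\eqref{eq:walk},
$|p_i^\star-c_i|\le(\mathcal Gb)_i$, where $\mathcal G$ is the matrix of expected visits of the walk. Its row sums are
bounded, and by reversibility so are its column sums. We thus obtain, for each block, a bound on the increase of the
translation terms that depends only on the translation measurements. These bounds sum to at most $C\sum_ib_i^2$, which is
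at most $C_\sigma n$ with probability tending to one. Then half of the blocks have a bound of at most $C'_\sigma$.

Choose $K$, depending on $\sigma$, so that the replacement lowers the total cost by at least one on each such block that is
frustrated. The rotation noise is independent of the translation noise. So these blocks are frustrated independently, with
probability bounded below in terms of $\sigma$. With probability tending to one, at least $c_\sigma n$ of them are
frustrated. Replacing the headings on all of them proves the claim.

\subsection{Proof of Theorem~\ref{thm:hard}: Hardness on One Loop}\label{app:hard}

We reduce from {\sc Partition}~\cite{Karp}. Given positive integers $w_0,\dots,w_{K-1}$, with $K\ge2$ and sum $W$, it asks
for signs $\epsilon_k$ with $\sum_k\epsilon_kw_k=0$. In this proof $C$ is an absolute constant. For a large integer constant
$C_0$, put
\[
m=3K,\qquad T=(C_0mW)^3,\qquad H=T^4,\qquad \omega_k=\frac{T+\im w_k}{T-\im w_k}.
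\]
Then $|\omega_k|=1$, and for any signs
\begin{equation}\label{eq:signs}
\Big|\sum_k\epsilon_k\Im\omega_k-\frac2T\sum_k\epsilon_kw_k\Big|\le\frac{2W^3}{T^3}.
\end{equation}
The cycle has $m$ poses. Their headings, in order, are $z_k,\alpha_k,\beta_k$ for $k=0,\dots,K-1$. The frame is fixed by
$z_0=z_K=1$. The measurements $(\Delta,R)$ are
\[
z_k\to\alpha_k:\ (a_k,\ \omega_k),\qquad
\alpha_k\to\beta_k:\ (1-\bar\omega_k,\ 1),\qquad
\beta_k\to z_{k+1}:\ (0,\ -1),
\]
where $a_k=H$ for $k\ge1$, and $a_0=-m-(K-1)H-\frac12\sum_k(1-\Re\omega_k)$.

Let $S=\sum_{(i,j)}\Delta_{ij}r_i$. The translation residuals sum to $-S$ and are otherwise free. Their minimal cost is
therefore $|S|^2/m=|S+m|^2/m-2\Re S-m$. For unimodular $\alpha,\beta,\omega$ we have the identity
\[
|\alpha-\omega|^2+|\beta-\alpha|^2+|1+\beta|^2-2\Re\big((1-\bar\omega)\alpha\big)=3+|1-\alpha+\beta|^2 .
\]
Put $f_0=-2a_0-2(K-1)H$. The cost minimized over positions is then
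\begin{equation}\label{eq:loop}
f_0+H\sum_k|z_k-1|^2+\sum_k|1-\alpha_k+\beta_k|^2+\frac{|S+m|^2}{m}+e,\qquad |e|\le4\sum_k|z_k-1| .
\end{equation}
The term $e$ accounts for replacing each $z_k$ by $1$ in the rotation terms. Moreover,
\begin{equation}\label{eq:S}
S+m=H\sum_k(z_k-1)+\sum_k\mu_k,\qquad \mu_k=(1-\bar\omega_k)\alpha_k-\tfrac12(1-\Re\omega_k).
\end{equation}
If $\alpha_k=e^{\im\epsilon_k\pi/3}$, then $\Re\mu_k=-\frac{\sqrt3}2\epsilon_k\Im\omega_k$. We claim that a partition
exists if and only if $f^\star\le\tau:=f_0+T^{-3}$.

Suppose $\sum_k\epsilon_kw_k=0$. Take $\alpha_k=e^{\im\epsilon_k\pi/3}$ and $\beta_k=\alpha_k-1$, which is unimodular. Take
$z_k=1$ for $k\ne1$. Choose $z_1$ with $|z_1-1|\le CK/H$ so that $\Im(S+m)=0$. By~\eqref{eq:signs}--\eqref{eq:S}, the cost
exceeds $f_0$ by at most $CK^2/H+CW^6/T^6<T^{-3}$.

Conversely, suppose some configuration has cost at most $\tau$. Since $4|z-1|\le\frac H2|z-1|^2+8/H$,
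equation~\eqref{eq:loop} gives
\[
\frac H2\sum_k|z_k-1|^2+\sum_k|1-\alpha_k+\beta_k|^2+\frac{|S+m|^2}m\le2T^{-3}.
\]
So $|1-\alpha_k|$ is within $CT^{-3/2}$ of one. Hence $\alpha_k$ is within $CT^{-3/2}$ of $e^{\im\epsilon_k\pi/3}$ for some
sign $\epsilon_k$. Take real parts in~\eqref{eq:S}, using $\Re(z_k-1)=-|z_k-1|^2/2$. This gives
$|\sum_k\epsilon_k\Im\omega_k|\le CmT^{-3/2}$. By~\eqref{eq:signs},
\[
\Big|\sum_k\epsilon_kw_k\Big|\le CmT^{-1/2}+W^3T^{-2}<1,
\]
so this integer is zero. All the numbers in the instance are rational and have polynomially many bits.

\end{document}
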